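# A sharp tractability threshold and a linear-time approximation scheme for indel evolutionary scenarios with affine gap costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of the insertions and deletions (indels) that explain a given alignment of $n$ sequences and $L$ columns on a given phylogenetic tree. Suppose first that an indel of length $\ell$ costs $\alpha\ell+\beta$ on every branch, with $\alpha>0$. If $\beta\le 2\alpha$, a most parsimonious scenario can be found on any tree by one bipartite matching computation. For every fixed $\beta>2\alpha$, the problem is NP-complete on binary trees. Second, we give a $(1+\varepsilon)$-approximation that runs in time $2^{2^{O(1/\varepsilon)}}nL$ on any tree. It allows branch-dependent, asymmetric affine costs, provided that all parameters are within a constant factor of the smallest extension cost, which must be positive. It also approximates the negative log-likelihood of the most likely scenario in a three-state Markov model whose transition probabilities are bounded away from zero. Under the Exponential Time Hypothesis, the doubly exponential dependence on $1/\varepsilon$ is necessary for both problems. Finally, unrestricted branch-dependent costs admit no constant-factor approximation unless P = NP.

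*Keywords:* Insertions and deletions; Ancestral sequences; Affine gap costs; Approximation schemes.

## 1. Background and Motivation

To reconstruct an ancestral sequence from an alignment, one must decide which columns the ancestor possessed. A single indel can affect many columns, so these decisions cannot be made one column at a time. Chindelevitch, Li, Blais and Blanchette [4] formalized the task as the Indel Parsimony Problem (IPP). They proved it NP-complete on trees of unbounded degree, using unit costs, and on binary trees with branch-dependent costs. They then solved large mammalian instances by combining a linear programming relaxation with a decomposition into subproblems.

Their method has no worst-case guarantee. They asked whether the relaxation yields an approximation bound, whether better decompositions exist, and whether the approach extends to maximum likelihood. Behind these questions lies a basic one: how close to the best indel history can an efficient algorithm come when the tree is large? We answer it for affine gap costs.

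- **Exact solution.** With the same cost $\alpha\ell+\beta$ for all indels and $\alpha>0$, the IPP is solvable in time $O((nL)^{3/2})$ when $\beta\le2\alpha$ (Theorem 5.1). It is NP-complete on binary trees for every fixed $\beta>2\alpha$ (Theorem 4.1). The algorithm allows overlapping multi-site insertions and deletions together.
- **Approximation in linear time.** With positive extension costs and bounded cost ratios, a decomposition of the tree gives a linear-time approximation scheme. The same holds for the most likely scenario when transition probabilities are bounded below (Corollary 6.2). For a fixed uniform penalty with $\alpha>0$, the error can even be made at most $\varepsilon$ per indel, however long the indels are (Theorem 6.3).
- **Optimality.** The scheme is doubly exponential in $1/\varepsilon$, and this is unavoidable under the Exponential Time Hypothesis (Theorems 4.1 and 4.2).
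- **Unrestricted costs.** In the most general model of [4], no polynomial-time algorithm has a constant ratio unless P = NP (Theorem 4.3). This applies in particular to every polynomial-time rounding of their relaxation.

## 2. Related work

Polynomial-time exact algorithms are known when only deletions, at unit cost, or only insertions are allowed [4]. Moutet, Rivals and Pardi [14] gave a complete treatment of the deletion-only case. They note that no polynomial-time exact algorithm is available for biologically relevant formulations with both kinds of event. The exact methods of Fredslund, Hein and Scharling [8], Snir and Pachter [16] and Tule et al. [17] are exponential in the worst case. IndelMaP [11] is a fast method that uses affine gap penalties. Diallo, Makarenkov and Blanchette [6] studied the Indel Maximum Likelihood Problem using a hidden Markov model whose state space is exponential in $n$. Mrzik, Gil and Anisimova [15] survey the current methods. We know of no earlier approximation scheme for either problem on a given alignment.

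Our scheme applies the shifting technique of Baker [1] and of Hochbaum and Maass [9]. Wang, Jiang and Lawler [18] used a related idea for tree alignment: they assign leaf sequences to selected internal nodes and appeal to the triangle inequality. That assignment is generally inadmissible here, because the alignment forces some columns to be present. We instead set all unforced positions of selected nodes to zero, a step used as a local guess in Section 8.1 of [4]. The resulting subproblems are solved by column-by-column dynamic programming, as in [6, 16].

## 3. Problem definition

### 3.1. Basic definitions

Let $T$ be a rooted tree with $n\ge3$ leaves, in which each internal node has at least two children. The alignment has columns $1,\dots,L$, each containing at least one nucleotide. Two dummy columns, $0$ and $L+1$, are present at every node.

**Definition 1 (Forced columns).** Let $S_i$ be the smallest subtree containing all leaves that have a nucleotide in column $i$. Column $i$ is *forced* at the nodes of $S_i$. We write $F_v$ for the set of columns forced at $v$.

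**Definition 2 (Scenario).** A *scenario* $X$ assigns to each node $v$ a set of columns $X_v\supseteq F_v$, with equality at the leaves, such that each set $Y_i=\{v:i\in X_v\}$ is connected.

The sets $F_v$ themselves form a scenario $F$.

**Definition 3 (Edge word).** Let $u$ be the parent of $v$. Read the non-dummy columns of $X_u\cup X_v$ in order. Write C for a column in both sets, D for a column only in $X_u$, and I for a column only in $X_v$. The columns of $X_u\cap X_v$ are the *anchors* of the edge.

Let $\operatorname{len}(X)$ be the total number of letters D and I. The cost of a scenario is the sum of the costs of its edge words, and OPT denotes the minimum cost.

### 3.2. Cost models

In the **affine model** of [4], the word of an edge $e$ is cut at its letters C. In each resulting factor, the letters I, if any, form one insertion and the letters D, if any, form one deletion. An insertion of length $\ell$ costs $\alpha_e\ell+\beta_e$ and a deletion costs $\delta_e\ell+\gamma_e$, with all parameters nonnegative. Minimizing the cost is the IPP. We put
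$$B=\max_e\max(\alpha_e+\beta_e,\ \delta_e+\gamma_e),\qquad h=\min_e\min(\alpha_e,\delta_e).$$
The model is **uniform** if $\alpha_e=\delta_e=\alpha>0$ and $\beta_e=\gamma_e=\beta$ for all $e$.

In the **Markov model**, in the spirit of [6], each edge has its own chain on $\{\mathrm C,\mathrm D,\mathrm I\}$, with transitions
$$p(s,t)=\theta_s[s=t]+(1-\theta_s)\pi_t .$$
Here $\pi$ is a positive probability vector, $\theta_{\mathrm C}=0$, and $0\le\theta_{\mathrm D},\theta_{\mathrm I}<1$. Brackets denote an indicator. The cost of a word $w$ is minus the logarithm of the product of the transition probabilities along $\mathrm Cw\mathrm C$. We call the minimization of this cost the Indel Maximum Likelihood Problem (IMLP). If $\eta$ is the smallest transition probability on any edge, we put $B=2\log(1/\eta)$ and $h=2\eta$. Running times count arithmetic operations on costs.

**Lemma 3.1.** *In both models:*

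(a) *erasing a letter from a word does not increase its cost;*

(b) *replacing a C by a D or an I increases the cost by at most $B$;*

(c) $\operatorname{cost}(X)\ge h\operatorname{len}(X)$.

**Proof.** In the affine model, erasing a letter shortens an indel or merges two factors. A replacement is an erasure followed by the addition of one letter. Part (c) is immediate.

In the Markov model, (a) states that $p(s,t)p(t,u)\le p(s,u)$. This is clear if $t\in\{s,u\}$. Otherwise the left side is $(1-\theta_s)\pi_t(1-\theta_t)\pi_u\le(1-\theta_s)\pi_u\le p(s,u)$. A replacement changes two transitions, which gives (b). Every transition has probability at most $1-2\eta$, which gives (c). □

The definition in [4] does not require $Y_i$ to be connected. This does not affect OPT, since removing a component of $Y_i$ that misses $S_i$ only erases letters.

### 3.3. Rays and pruning

**Definition 4 (Ray).** A *ray* of column $i$ is a component $U$ of $Y_i\setminus S_i$. Its *weight* is $\sum_{v\in U}(\deg v-2)$. One edge joins $U$ to $S_i$. The other edges leaving $U$ are its *exits*.

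By counting degrees, a ray of weight $w$ has $w+1$ exits. Each exit carries a letter D or I for column $i$.

To *prune* column $i$ at a node $v\in Y_i\setminus S_i$ is to remove from $Y_i$ the node $v$ and all nodes that $v$ separates from $S_i$. The result is again a scenario. On the edge from $v$ toward $S_i$, a C becomes a D or an I. On all other edges, letters are only erased. Hence one pruning raises the cost by at most $B$, and raises the number of indels by at most one.

### 3.4. Channels in the uniform model

In the uniform model we scale costs so that $\alpha=1$, and write $\rho=\beta/\alpha$. With $K(X)$ the number of indels, $\operatorname{cost}(X)=\operatorname{len}(X)+\rho K(X)$. This does not depend on the orientation of the edges.

A root $z$ with two children $u,w$ can be replaced by an edge $uw$ without changing OPT. In one direction, take $X_z=X_u$. In the other, connectivity gives $X_u\cap X_w\subseteq X_z$. So between consecutive anchors of $uw$, every column lost or gained from $u$ to $w$ is lost or gained, respectively, on one of the two steps through $z$. Deleting $z$ therefore increases neither $\operatorname{len}$ nor $K$.

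In this model we may thus take $T$ unrooted, with all internal degrees at least three. If $R(X)$ is the total weight of all rays, then $\operatorname{len}(X)=\operatorname{len}(F)+R(X)$, so
$$\operatorname{cost}(X)-\operatorname{cost}(F)=R(X)+\rho\,(K(X)-K(F)).\tag{1}$$

**Definition 5 (Channel).** A *channel* $b=(u\to v,J)$ consists of a directed edge and the open interval $J$ between two consecutive elements of $F_u\cap F_v$. Its *opposite* is $(v\to u,J)$. Its *sources* are the columns of $J$ in $F_u\setminus F_v$. A column of $J$ is *lost* on $b$ if it lies in $X_u\setminus X_v$. The channel is *cleared* if it has a source but no column is lost on it.

Each indel belongs to exactly one channel, on which its columns are lost. The scenario $F$ has one indel on each channel with a source, and no others. Every ray starts at one source of one channel, and every source of a cleared channel starts a ray there.

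Let $R_b$ be the total weight of the rays starting at $b$. Let $K_0(X)$ be the number of channels without sources on which a column is lost. By (1),
$$\operatorname{cost}(X)-\operatorname{cost}(F)\ \ge\ \sum_b\big(R_b-\rho\,[b\text{ is cleared}]\big)+\rho K_0(X).\tag{2}$$

For upper bounds we use the following. An anchor of $uv$ is *new* if it is not in $F_u\cap F_v$.

**Lemma 3.2.** *Let $Z$ be a set of channels with sources. Suppose that in $X$, columns are lost only on channels outside $Z$ that have a source. Suppose also that no such channel contains a new anchor of its edge. Then $K(X)\le K(F)-|Z|$.*

**Proof.** A channel without new anchors carries at most one indel, and there are $K(F)-|Z|$ channels on which an indel can occur. □

## 4. Computational complexity

The Exponential Time Hypothesis (ETH) [12] states that 3SAT on $s$ variables cannot be solved in time $2^{o(s)}$.

**Theorem 4.1.** *Fix rationals $\alpha>0$ and $\beta>2\alpha$. The uniform IPP is NP-complete on binary trees, even when every column has at most two nucleotides. Under ETH, it has no $(1+\varepsilon)$-approximation running in time $2^{2^{o(1/\varepsilon)}}(nL)^{O(1)}$.*

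**Theorem 4.2.** *Fix a rational $\theta\in(0,1)$ and a sufficiently small rational $\lambda>0$. The IMLP on binary trees, with $\theta_{\mathrm D}=\theta_{\mathrm I}=\theta$ and $\pi_{\mathrm D}=\pi_{\mathrm I}=\lambda$ on all edges, is NP-hard and obeys the same lower bound under ETH.*

**Proofs.** See Appendix A. □

**Theorem 4.3.** *Unless P = NP, the IPP with unrestricted branch-dependent asymmetric affine costs has no polynomial-time constant-factor approximation, even on binary trees.*

**Proof.** See Appendix B. □

## 5. A polynomial-time solution when $\beta\le2\alpha$

The scenario $F$ need not be optimal in this range. Take three leaves with column sets $\{1,2,3\}$, $\{1\}$ and $\{3\}$. Then $F$ costs $3+3\rho$, while adding column 2 to the central node gives cost $4+2\rho$. We show that all useful changes are of this kind, and that their conflicts form a bipartite graph.

**Definition 6 (Conflict graph).** A channel $(u\to v,J)$ is *light* if it has exactly one source $i$ and $\deg v=3$. Its *successors* are the two channels that leave $v$ along its other edges and contain $i$. A light channel is *eligible* if both successors have sources. The graph $H$ has the eligible channels as vertices, and joins each of them to its eligible successors.

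A channel and its successor start at adjacent nodes of $T$. A proper 2-colouring of $T$ therefore shows that $H$ is bipartite. We write $\operatorname{ind}(H)$ for the independence number of $H$.

**Algorithm:** MatchingParsimony

1. Compute $F$. If $\rho\le1$, return $F$.
2. Find a maximum independent set $Z$ of $H$.
3. For each $(u\to v,J)\in Z$, add its source to $F_v$. Return the result.

**Theorem 5.1.** *If $\beta\le2\alpha$, this algorithm solves the uniform IPP on every tree in time $O((nL)^{3/2})$. With $\alpha=1$,*
$$\mathrm{OPT}=\operatorname{cost}(F)-\max(\rho-1,0)\operatorname{ind}(H).$$

**Proof.** *Lower bound.* Among optimal scenarios, choose $X$ with $R(X)$ minimum. By (1), a ray of weight at least $\rho$ could be pruned away without raising the cost. So every ray has weight less than $\rho$. If $\rho\le1$, then $X=F$.

Now let $1<\rho\le2$. Every ray is then a single node of degree three. We bound the terms of (2).

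A cleared channel with two or more sources contributes at least $2-\rho\ge0$. A cleared channel with one source is light and contributes $1-\rho$. Its source is lost on both successors, so neither successor is cleared. The cleared eligible channels therefore form an independent set of $H$.

A cleared light channel that is not eligible has a successor $(v\to w,J')$ without sources, which is counted in $K_0(X)$. The interval $J'$ contains no element of $F_v$. Hence it lies within a single channel on each of the two other edges entering $v$, and at most two light channels have this successor. Together with the successor, they contribute at least $2(1-\rho)+\rho\ge0$. Thus (2) is at least $-(\rho-1)\operatorname{ind}(H)$.

*Upper bound.* We first show that the opposite of an eligible channel $(u\to v,J)$ has no source. Let $a<i<a'$ be the elements of $F_v$ nearest to the source $i$. A successor directed to $w$ has a source only if $F_w$ misses $a$ or $a'$. A column forced at $v$ is forced at two or more of its three neighbours. So the two successors miss one of $a,a'$ each, and both columns lie in $F_u$. Hence $J=(a,a')$ contains no element of $F_v$, as claimed.

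In the scenario returned, a column is lost either as a source of a channel outside $Z$, or on a successor of a member of $Z$. Such a successor has a source and lies outside $Z$. New anchors occur only in members of $Z$ and their opposites. Lemma 3.2 applies, and $R=|Z|$. By (1), the cost is at most $\operatorname{cost}(F)-(\rho-1)|Z|$.

The graph $H$ has $O(nL)$ vertices and edges and can be built in time $O(nL)$. The set $Z$ is obtained from a maximum matching [10] by Kőnig's theorem. □

## 6. A divide-and-conquer approximation scheme

We return to rooted trees and to both general models. The idea is that each node of a ray creates an exit, and each exit adds to the total indel length. So a scenario of small length has few unforced positions, and resetting a sparse set of nodes to $F$ changes few of them.

**Theorem 6.1.** *In the affine model and in the Markov model, for every integer $k\ge1$, one can compute in time $2^{O(2^k)}nL$ a scenario $\hat X$ such that*
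$$\operatorname{cost}(\hat X)\le\operatorname{cost}(X)+\frac Bk\operatorname{len}(X)\quad\text{for every scenario }X.$$

**Proof.** For an internal node $v$ with $n_v$ children, let $w_v=\lceil\log_2n_v\rceil$. Note that $1\le w_v\le n_v-1$. Let $W_v$ be the sum of $w_u$ over the proper ancestors $u$ of $v$. For each residue $t$ modulo $k$, let $Q_t$ be the set of internal nodes $v$ for which one of $W_v,\dots,W_v+w_v-1$ is congruent to $t$.

For each $t$, the algorithm finds a cheapest scenario with $X_v=F_v$ on $Q_t$. It returns the best of these $k$ scenarios.

*Running time.* Fix $t$. Call the leaves and the nodes of $Q_t$ *fixed*, and let $P$ be a component of the remaining nodes. Along a downward path in $P$, the integers attached to the nodes are consecutive and avoid $t$. So the numbers $w_v$ on the path sum to at most $k-1$. By induction from the bottom of $P$, at most $2^{k-1}$ edges leave $P$ downward. Since every node has at least two children, $|P|<2^{k-1}$, and at most $2^k$ edges meet $P$.

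No edge meets two components. Moreover, $Y_i$ is connected exactly when, for each $v\in Y_i\setminus S_i$, the neighbour of $v$ toward $S_i$ lies in $Y_i$. For $v\in P$, this condition involves only $P$ and fixed nodes. The components can therefore be optimized independently.

The cost of an edge word can be accumulated from left to right with at most four states. In the affine model, the state records whether the current factor already has a D and whether it has an I. In the Markov model, it records the last letter. For $P$, dynamic programming over the columns has at most $4^{2^k}$ joint states, and at most $2^{|P|}$ choices per state and column. There are fewer than $n$ components, and all the trees $S_i$ are computed in time $O(nL)$. This gives the stated time.

*Cost.* Given $X$ and $t$, prune columns at nodes of $Q_t$ until $X_v=F_v$ on $Q_t$. This takes at most $\sum_{v\in Q_t}|X_v\setminus F_v|$ prunings, each costing at most $B$. A node $v$ belongs to $Q_t$ for at most $w_v\le n_v-1$ residues $t$. Averaging over $t$,
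$$\operatorname{cost}(\hat X)\le\operatorname{cost}(X)+\frac Bk\sum_{\text{rays }U}\ \sum_{v\in U}(n_v-1).\tag{3}$$
We have $n_v-1=\deg v-2$, except at the root, where $n_v-1=\deg v-1$. So the inner sum is at most the weight of $U$ plus one, which is the number of exits of $U$. The exits of all rays account for distinct letters D and I. The double sum is therefore at most $\operatorname{len}(X)$. □

**Corollary 6.2.** *If $h>0$, the IPP and the IMLP can be approximated within $1+\varepsilon$ in time $2^{2^{O(B/(h\varepsilon))}}nL$, for $0<\varepsilon\le1$. For bounded $B/h$, this is $2^{2^{O(1/\varepsilon)}}nL$.*

**Proof.** Take $k=\lceil B/(h\varepsilon)\rceil$ and apply Lemma 3.1(c). □

Theorem 6.1 also applies when $h=0$. With unit costs, it gives the ratio $1+\bar\ell/k$, where $\bar\ell$ is the mean indel length in any optimal scenario.

A few very long indels can dominate OPT and make a relative error uninformative. In the uniform model, the same algorithm has a guarantee that does not involve indel lengths.

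**Theorem 6.3.** *In the uniform model with $\alpha=1$, root the tree of Section 3.4 at an internal node. For every optimal scenario $X$, the output satisfies*
$$\operatorname{cost}(\hat X)\le\mathrm{OPT}+\frac{4\rho^2(\rho+1)^2}{k}\,K(X).$$

**Proof.** By (1) and optimality, every ray of $X$ has weight at most $\rho$. Also, every channel contains at most $2\rho$ new anchors of its edge. Otherwise, prune each of them at the endpoint farther from its forced subtree. This lowers $R$ by more than $2\rho$. It leaves at most two indels on the channel and its opposite, and adds none elsewhere, which contradicts optimality.

Given a ray of column $i$, let $v$ be a node of the ray farthest from $S_i$. All edges at $v$ except one are exits. Let $a$ be the largest element of $F_v$ below $i$. It is forced at two or more neighbours of $v$, hence at the far end $w$ of some exit. Charge the ray to the channel from $v$ to $w$ that contains $i$. This channel has left endpoint $a$ and carries an indel.

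All rays charged to this channel contain $v$, and their columns lie between $a$ and the next element of $F_v$. They reach $v$ along at most $\deg v-1\le\rho+1$ edges, with at most $2\rho$ on each edge. Thus $R(X)\le2\rho^2(\rho+1)K(X)$. Finally, $B=\rho+1$ and $n_v-1\le2(\deg v-2)$, so (3) gives the result. □

## 7. Conclusion and future work

For uniform affine costs with a positive extension cost, the IPP is polynomial up to $\beta=2\alpha$ and NP-complete beyond it. On the hard side it can be approximated arbitrarily well in linear time, and ETH determines the form of the dependence on the accuracy. The approximation scheme and its lower bound carry over to the most likely scenario in the Markov model considered here.

The scheme is a worst-case result with large constants, and we report no experiments. We leave three questions.

- Where is the threshold when insertions and deletions have different, branch-independent penalties?
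- Can the log-likelihood summed over all scenarios be approximated in the same way?
- What is the best ratio achievable for unrestricted branch-dependent costs?

## Appendix A. Lower bounds above the threshold

We use the following consequence of the PCP theorem [3, 5, 13]. There are a constant $c>0$ and a polynomial-time map from 3SAT formulas to pairs $(G,\tau)$, where $G$ is a 3-regular graph on $m$ vertices. If the formula is satisfiable, then $\operatorname{ind}(G)\ge\tau$. Otherwise $\operatorname{ind}(G)\le\tau-cm$.

We encode $G$ in an instance of cost $O(m\log m)$. Fix $\rho>2$ and let $\mu=\lceil\rho/2\rceil-1$, so that
$$2\mu<\rho\le4\mu.$$

### A.1. Construction

**The tree.** Start from a complete binary tree of depth $\lceil\log_2m\rceil$ and assign a distinct leaf $z^*$ to each vertex $z$ of $G$. Replace the edge above $z^*$ by a path of eight edges. Subdivide every edge once, and call the subdividing nodes *stations*. The eight stations above $z^*$ are named $z_7,\dots,z_0$, from the top down. Finally, attach a *pendant leaf* to each node of degree two.

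All internal nodes now have degree three. An internal node that is not a station either has a pendant leaf, or has three stations as neighbours. In the latter case we call it *branching*.

**Bundles.** A *bundle* is a group of consecutive identical columns. A bundle has $\mu$ columns unless stated otherwise, and a *heavy* bundle has $4\mu$. For stations $s,t$, a bundle of type $[s,t]$ has nucleotides only in the pendant leaves of $s$ and $t$. It is forced at these leaves and on the path from $s$ to $t$.

**Vertices.** Each vertex $z$ has four bundles:
$$g_1=[z_6,z_0],\qquad g_2=[z_6,z_2],\qquad g_3=[z_6,z_1],$$
and $g_4$, which has nucleotides in $z^*$ and in the pendant leaf of $z_6$. Each of the four has an adjacent heavy *partner* of type $[z_6,z_5]$.

Each edge of $G$ receives an interval of columns, its *strip*, and the strips are disjoint. The three strips incident to $z$ have *ranks* $1,2,3$ at $z$, from left to right. We place the bundles of $z$ and their partners outside all strips, so that the strip of rank $k$ lies between $g_k$ and $g_{k+1}$.

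**Edges.** For an edge $xy$, choose an endpoint $x$ and let $\sigma_0=x_6$. The strip has two *legs*, one toward $x$ and one toward $y$. The leg toward $z\in\{x,y\}$ follows the consecutive stations $\sigma_0,\sigma_1,\dots$ on the path from $\sigma_0$ to $z^*$. It ends at $\sigma_q=z_3$ if the strip has rank 1 or 2 at $z$, and at $\sigma_q=z_2$ if it has rank 3. Thus $q\ge3$. The leg has bundles
$$c_1=[\sigma_0,\sigma_1],\qquad c_j=[\sigma_{j-2},\sigma_j]\quad(2\le j\le q).$$
For $j\ge2$, the bundle $c_j$ has a heavy partner $[\sigma_{j-2},\sigma_{j-1}]$. Primes denote the bundles of the other leg.

The strip also has a bundle $f$ of $2\mu$ columns, with nucleotides only in the pendant leaf of $\sigma_0$. The order within the strip is
$$\cdots\ c_4'\ \ c_3\ \ c_2'\ \ c_1\ \ f\ \ c_1'\ \ c_2\ \ c_3'\ \ c_4\ \cdots$$
Each partner is adjacent to its bundle, on the side away from $f$. At each end of the strip we put a heavy *guard* of type $[x_6,y_6]$.

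### A.2. Variables

Put $c_0=c_1'$ and $c_0'=c_1$. Each row of Table 1 defines a *variable*: the channel that contains the named bundle, on the first edge of the stated route. The variables $c_0$ and $c_1'$ use the same bundle but leave its forced subtree at opposite ends. We let $\sigma_{q+1}$ be the station after $\sigma_q$ toward $z^*$.

| Variable | Route | Flanks | Successors |
|---|---|---|---|
| $f$ | pendant leaf of $\sigma_0$ to $\sigma_0$ | $c_1,c_1'$ | $c_0,c_0'$ |
| $c_j$, $0\le j\le q-2$ | $\sigma_j$ to $\sigma_{j+1}$ | $c_{j+1},c_{j+2}$ | $c_{j+1}$ |
| $c_{q-1}$ | $\sigma_{q-1}$ to $\sigma_q$ | $c_q$ and one of $g_k,g_{k+1}$ | $c_q$ |
| $c_q$ | $\sigma_q$ to $\sigma_{q+1}$ | $g_k,g_{k+1}$ | $g_2$ if $k\le2$; $g_3$ if $k=3$ |
| $g_2$ | $z_2$ to $z_1$ | $g_1,g_3$ | $g_3$ |
| $g_3$ | $z_1$ to $z_0$ | $g_1,g_4$ | none |

*Table 1. The variables of a leg toward $z$ whose strip has rank $k$ at $z$, and those of $z$ itself. The second flank of $c_{q-1}$ is chosen so that $c_{q-1}$ lies between its flanks.*

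The *corridor* of a variable is its route without the first node. It has one node for $f$ and two nodes otherwise. In either case, adding the bundle to the whole corridor creates rays of total weight $2\mu$. For a two-node corridor, the *inner channel* is the channel that contains the bundle on the second edge of the route, directed along the route.

**Lemma A1.**

(a) *The sources of a variable are exactly the columns of its bundle. Its opposite, its inner channel and the opposite of its inner channel have no sources. Distinct variables have distinct inner channels.*

(b) *On each exit of a corridor, the outgoing channel containing the bundle has a source. The variables among these channels are exactly the listed successors.*

(c) *A channel that has a source and is not a variable either points to a leaf or has at least $4\mu$ sources.*

(d) *No two opposite channels both have sources.*

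**Proof.** The bundle of each variable lies between its two flanks, and both flanks are forced along the whole route. We claim that

$(*)$ among the columns between the flanks, the only ones forced anywhere on the route are those of the variable, and they are forced only at its first node.

For $f$ this is immediate. Between $c_1$ and $c_2$ lie only $f$ and $c_1'$, which proves $(*)$ for $c_0$. For $1\le j\le q-2$, the bundles between $c_{j+1}$ and $c_{j+2}$ are $f$, bundles of the other leg, and the $c_i$ with $i\le j$, together with their partners. Of these, only $c_j$ reaches $\sigma_j$, and it stops there.

The remaining routes lie at or below $z_4$. The only bundles forced there are $g_1,\dots,g_4$ of $z$ and bundles of the three legs toward $z$. For $c_{q-1}$, the preceding argument applies, since the partner of $c_q$ lies outside the flanks. For $c_q$, no other bundle of the strip reaches $\sigma_q$. For $g_2$, the legs of ranks 1 and 2 stop at $z_3$. For $g_3$, all three legs and $g_2$ stop at or above $z_2$. This proves $(*)$.

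(a) By $(*)$, the channels in question all have as their interval the space between the flanks, and their sources are as stated. Distinct variables have distinct pairs of flanks.

(b) Suppose that a flank does not cross an exit of the corridor. By $(*)$, it is a source of the outgoing channel that contains the bundle.

At the first node of a two-node corridor, neither flank crosses the side edge. That channel has both flanks as sources, so by (a) it is not a variable. At the second node, except for $g_3$, one flank turns into the pendant leaf and the other continues. The continuing flank is a source toward the pendant leaf. The turning flank is a source of the forward channel, which is the listed successor.

For $g_3$, the flanks enter different leaves at $z_0$. For $f$, the flanks leave $\sigma_0$ in opposite directions, and are the sources of $c_0$ and $c_0'$.

(c) A channel with a source in a heavy bundle has all $4\mu$ of its columns as sources. Now take a bundle that is not heavy, and an edge from its forced subtree to an internal node outside that subtree. There are three cases.

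- The edge begins a route of this bundle in Table 1. Then the channel is a variable.
- The edge leaves the end station that the bundle shares with its partner. Then the adjacent partner is a source of the same channel.
- The edge is the side edge at a branching node. Then no column of the strip is an anchor of that edge, so the guards are sources of the same channel.

(d) The only sources directed away from a leaf are the bundles $f$, which are covered by (a). Any edge between internal nodes joins a station $s$ to a non-station $p$. A source directed from $p$ to $s$ exists only if $p$ is branching. It then belongs to a strip whose path avoids this edge.

If $p$ is branching, then $s$ is none of the stations $z_6,\dots,z_0$. So a source directed from $s$ to $p$ belongs to a strip whose path uses the edge. The guards of that strip are anchors of the edge, and they separate this source from all other strips. □

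### A.3. The optimum

Let $\Gamma$ be the graph on the variables that joins each variable to its successors.

**Lemma A2.** $\mathrm{OPT}=\operatorname{cost}(F)-(\rho-2\mu)\operatorname{ind}(\Gamma)$.

**Proof.** Let $Z$ be independent in $\Gamma$. Add the bundle of each member of $Z$ to its corridor. By Lemma A1(b), columns are lost only on channels outside $Z$ that have sources. By Lemma A1(a), every channel containing a new anchor is in $Z$ or has no source. Since $R=2\mu|Z|$, Lemma 3.2 and (1) give the upper bound.

Conversely, let $X$ be any scenario. By Lemma A1(c), a cleared channel that is not a variable has $R_b\ge4\mu\ge\rho$, because a channel pointing to a leaf cannot be cleared. So (2) and Lemma A1(a) give $\operatorname{cost}(X)-\operatorname{cost}(F)\ge\sum_b\varphi_b$, summed over the variables, where
$$\varphi_b=R_b-\rho\,[b\text{ is cleared}]+\rho\,[\text{a column is lost on the inner channel of }b].$$
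The last term is zero for $f$.

If $\varphi_b<0$, then $b$ is cleared and nothing is lost on its inner channel. All its columns then occupy its whole corridor, so $\varphi_b\ge2\mu-\rho$.

Suppose that $b$ and a successor $b'$ both have negative values. The columns of $b$ are lost neither on $b'$ nor on the inner channel of $b'$. They therefore occupy both corridors, and $R_b\ge4\mu\ge\rho$. This contradicts $\varphi_b<0$. So the variables with negative values form an independent set, and the lower bound follows. □

**Lemma A3.** $\operatorname{ind}(\Gamma)=\operatorname{ind}(G)+(|V(\Gamma)|-m)/2$.

**Proof.** The graph $\Gamma$ is a subdivision of $G$, with the variables $g_2$ as its original vertices. Consider an edge $xy$ whose strip has rank 1 or 2 at both ends. Its subdividing vertices are $f$ and one variable for each step between consecutive stations from $x_2$ to $y_2$.

Leaf-to-leaf paths in a complete binary tree have even length. So there is an odd number of steps from $x_7$ to $y_7$, and hence from $x_2$ to $y_2$. The number of subdividing vertices is therefore even. Rank 3 at an endpoint adds two more: one extra leg variable and $g_3$.

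Subdividing an edge twice increases the independence number by exactly one [2]. □

### A.4. Proofs of Theorems 4.1 and 4.2

To obtain a rooted binary tree, let $t$ be the top node of the original complete tree, and let $o$ be its pendant leaf. Subdivide the edge $to$ with a root $r$. The leaf $o$ has no nucleotides.

**Proof of Theorem 4.1.** Membership in NP is clear. The instance has $O(m)$ leaves and $O(m\log m)$ columns. There are $O(m)$ guards, each forced on $O(\log m)$ nodes. Every other bundle is forced on $O(1)$ nodes. Hence $\mathrm{OPT}\le\operatorname{cost}(F)=O(m\log m)$.

By Lemmas A2 and A3, OPT equals a computable quantity minus $(\rho-2\mu)\operatorname{ind}(G)$. This proves NP-hardness. The satisfiable and unsatisfiable cases differ by at least $(\rho-2\mu)cm$. So a $(1+\varepsilon)$-approximation distinguishes them when $\varepsilon=c'/\log m$, for a suitable constant $c'>0$.

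For a formula on $s$ variables, $m=s^{O(1)}$. A running time of $2^{2^{o(1/\varepsilon)}}(nL)^{O(1)}$ would then decide 3SAT in time $2^{s^{o(1)}}$, contrary to ETH. □

**Proof of Theorem 4.2.** Let $\xi=\theta+(1-\theta)\lambda$, and put
$$\kappa=-\log(1-2\lambda),\qquad\alpha_0=-\log\xi,\qquad\beta_0=\log\frac{\xi}{\lambda(1-\theta)}.$$
A *run* is a maximal block of consecutive letters D, or of consecutive letters I. Multiplying the transition probabilities shows that a word with $a$ letters C, $\ell$ other letters and $s$ runs costs
$$\kappa(a+1)+\alpha_0\ell+\beta_0s.$$
This expression is symmetric in D and I.

We may take $X_r$ to contain only the dummy columns. Indeed, $X_r\subseteq X_t$ by connectivity. If $X_t$ has $\ell>0$ non-dummy columns, the two edges at the root carry at least $\ell$ letters D or I and at least one run. This choice of $X_r$ attains both bounds and creates no C. So the rooted optimum equals the unrooted optimum plus $\kappa$.

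In the unrooted tree, each node of a ray adds one letter C and one letter D or I. Writing $s(X)$ for the total number of runs,
$$\operatorname{cost}(X)-\operatorname{cost}(F)=(\kappa+\alpha_0)R(X)+\beta_0\,(s(X)-s(F)).$$
Always $s(X)\ge K(X)$. By Lemma A1(d), equality holds when columns are lost only on channels with sources, since then no factor contains both a D and an I. This covers $F$ and the scenarios built in Lemma A2.

Lemma A2 therefore holds with the saving multiplied by $\kappa+\alpha_0$ and with $\rho=\beta_0/(\kappa+\alpha_0)$. As $\lambda\to0$, this ratio tends to infinity, so it exceeds 2 for small $\lambda$. Again $\operatorname{cost}(F)=O(m\log m)$, and the previous proof applies. □

## Appendix B. Unrestricted branch-dependent costs

We prove Theorem 4.3. For each fixed $d\ge3$, it is NP-hard to approximate, within any constant smaller than $d-1$, the minimum size $\tau$ of a set that meets each of $m$ given $d$-element subsets of $\{1,\dots,N\}$ [7]. Write each given set as $S=(s_1,\dots,s_d)$, and let $M=(10d(N+m))^2$.

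**The tree.** The root $r$ has a child $u_x$ for each element $x$, and $u_x$ has children $v_{x,1},\dots,v_{x,d}$. The root also has a leaf child $o$ with no nucleotides. Each column will be *owned* by $r$ or by some $v_{x,j}$. Each of these nodes receives two leaf children that contain exactly the columns it owns. The nonzero parameters are:

- $\beta=\gamma=1$ on the edge $ru_x$;
- $\beta=M^{1/2-j}$ and $\gamma=N+1$ on the edge $u_xv_{x,j}$;
- $\delta=M^{-d-1/2}$ on the edge $ro$.

**The columns.** Each set $S$ has its own interval of columns, its *zone*. The zone lists, in preorder, the nodes of $M$ complete $M$-ary trees of depth $d$. It thus has $M^{j+1}$ columns at level $j$. Level 0 is owned by $r$, and level $j\ge1$ is owned by $v_{s_j,j}$. For fixed $d$, the instance has polynomial size.

**Lemma B1.** $\mathrm{OPT}<\tau+1$.

**Proof.** Let $U$ be a hitting set of size $\tau$, and let $j(S)$ be the least $j$ with $s_j\in U$. Omitting dummy columns, let $X_r$ contain the levels smaller than $j(S)$ in each zone $S$. Put $X_{u_x}=\emptyset$ for $x\in U$, and $X_{u_x}=X_r$ otherwise. Put $X_{v_{x,j}}=X_{u_x}\cup F_{v_{x,j}}$. This is a scenario.

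The edges $ru_x$ cost $\tau$ in total. For $x\in U$, each edge $u_xv_{x,j}$ carries at most one insertion, of cost at most $M^{-1/2}$.

For $x\notin U$, columns of zone $S$ are inserted on $u_xv_{x,j}$ only if $s_j=x$ and $j>j(S)$. The anchors in that zone then have level at most $j-2$, so there are at most $2M^{j-1}$ of them. The zone begins with an anchor, so its insertions cost at most $2M^{-1/2}$.

Finally, $|X_r|\le2mM^d$, so the edge $ro$ costs at most $2mM^{-1/2}$. The total beyond $\tau$ is at most $(dN+2dm+2m)M^{-1/2}<1$. □

**Lemma B2.** *If $\operatorname{cost}(X)\le N$, then $U=\{x:X_{u_x}\ne X_r\}$ is a hitting set of size at most $\operatorname{cost}(X)$.*

**Proof.** The size bound follows from the costs on the edges $ru_x$. Suppose that $U$ misses $S$. Let $a_j$ be the fraction of the level-$j$ columns of zone $S$ that lie in $X_r$. Then $a_0=1$.

The edge $u_{s_j}v_{s_j,j}$ carries no deletion, so its anchors are exactly $X_r$. Every level-$j$ column of the zone outside $X_r$ is inserted on this edge. Consider the level-$(j-1)$ columns in $X_r$ that have a child outside $X_r$. They give distinct insertions, because the children of two such columns are separated in preorder by the later of the two.

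There are at most $NM^{j-1/2}$ insertions on the edge, and $M^j$ columns at level $j-1$. Hence $a_j\ge a_{j-1}-NM^{-1/2}$, and so $a_d\ge1/2$. The edge $ro$ then costs at least $M^{1/2}/2>N$, a contradiction. □

**Proof of Theorem 4.3.** By Lemma B1, a $C$-approximate scenario costs at most $2C\tau$. It yields a hitting set of at most that size, by Lemma B2 if its cost is at most $N$, and by taking all elements otherwise. For $d>2C+1$ this implies P = NP.

To make the tree binary, resolve each multifurcation using edges with $\beta=\gamma=N+1$, as in [4]. A scenario of cost at most $N$ is constant across these edges, so both lemmas still hold. □
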